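# EXACT PENALTY RESULTS FOR A BILEVEL PROBLEM WITH A LINEAR COMPLEMENTARITY FOLLOWER

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear bilevel program and its duality gap penalization are known to be both infeasible, to be both unbounded, or to share their global solutions for large parameters. We determine how far this alternative extends when the follower solves a linear complementarity problem whose constant term depends affinely on the leader's decision. The leader has a polyhedral feasible set and a Lipschitz objective, nothing is assumed bounded, and the gap $g$ is penalized through $g+\sqrt g$. A condition on recession directions is necessary and sufficient for the alternative to hold for all such objectives, even with coupling constraints. Without these constraints, it holds for every leader exactly when the follower's matrix is hereditarily $Q_0$. This covers convex quadratic followers. For row sufficient matrices, again without coupling, the complementarity formulation and its penalization also have the same local solutions. The thresholds are explicit for integer data.

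**Keywords:** Bilevel programming, linear complementarity, exact penalty methods, error bounds.

## 1. INTRODUCTION

The object of this paper is the generalized bilevel program

$$
\begin{array}{lll}
\text{(GBP)} & \max_{x,z} & f(x,z)\\
& \text{s.t.} & x\in X,\ z \text{ solves}\\
& & \quad z\ge 0,\quad Nz+Qx+q\ge 0,\quad z^T(Nz+Qx+q)=0,
\end{array}
$$

where $X\subseteq\mathbb R^{n_1}_+$ is a polyhedron, $N\in\mathbb R^{n\times n}$, $Q\in\mathbb R^{n\times n_1}$, $q\in\mathbb R^n$ and $f$ is globally Lipschitz. We call $(X,Q,q,f)$ a *leader* for $N$. Additional linear constraints of the first level that involve $z$ are called *coupling constraints*. The main example is

$$
\begin{array}{lll}
\text{(QBP)} & \max_{x,y} & f(x,y)\\
& \text{s.t.} & x\in X,\ y \text{ solves}\\
& & \quad \max_y\{(b+Cx)^Ty-\tfrac12y^THy:\ A_1x+A_2y\le a,\ y\ge0\},
\end{array}
$$

with $H$ symmetric positive semidefinite. For $H=0$, $C=0$ and linear $f$ this is the linear bilevel program (LBP), which is already strongly NP-hard [7].

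Campêlo and Scheimberg [2, theorems 5 and 6] penalize the duality gap of (LBP). With no boundedness assumption, they prove that the two problems are both infeasible, are both unbounded, or have the same global solutions for all large parameters. They also remark that coupling constraints destroy the first two equivalences.

The extensions known to us need further hypotheses. Penalties containing a root of the gap are exact under compactness or boundedness assumptions [13, 15]. Hu and Liu [10] treat multi-affine objectives on compact sets. Henke et al. [8] penalize coupling constraints in linear problems assumed solvable. Ye, Zhu and Zhu [22] require an error bound at fixed $x$ that is uniform in $x$, which fails in general when the leader acts on the follower's objective [18]. For instance, if the follower minimizes $xy$ over $y\ge0$, the point $(x,y)=(1/t,t)$ has gap 1, while $y$ is at distance $t$ from the optimal reply. Kalmoun [11] obtains the same local and global solutions for possibly nonlinear, strongly monotone followers on a fixed polytope, with $X$ compact.

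Our purpose is to characterize when the alternative of [2] holds for (GBP), using the penalty $g+\sqrt g$. Both terms are needed for quadratic followers.

- With arbitrary coupling constraints, it holds for all Lipschitz objectives if and only if two cones of directions coincide. There is also an exact criterion for each linear objective (theorem 5).
- Without coupling constraints, it holds for every leader if and only if $N$ is hereditarily $Q_0$ (theorem 9). In particular it holds for (QBP).
- If $N$ is row sufficient and there is no coupling, the local solutions of (GBP) are preserved too. For integer data the threshold does not depend on the right-hand side (theorem 13).

The theorem of [2] is recovered with its original penalty and an explicit threshold. Section 2 proves these results. Section 3 gives a polynomial recovery algorithm for positive semidefinite $N$ and linear $f$ without coupling, and shows that the criterion is hard to test with coupling.

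## 2. THEORETICAL RESULTS

### 2.1 AUXILIARY PROBLEMS

This subsection introduces two auxiliary problems, two cones, and a decomposition that relates them. Coupling constraints are allowed here and in subsection 2.2.

Put $s=Nz+Qx+q$ and append to $x$ the slacks of all first level inequalities. The linear constraints then define a polyhedron

$$\Omega=\{p=(x,z,s)\in\mathbb R^d:\ Ap=\beta,\ p\ge0\}.$$

Let $g(p)=z^Ts$, $\psi=g+\sqrt g$ and $\Sigma=\{p\in\Omega:g(p)=0\}$. The auxiliary problems are

$$
(P)\quad \max\{f(p):p\in\Sigma\},\qquad\qquad P(M)\quad \max\{F_M(p)=f(p)-M\psi(p):p\in\Omega\}.
$$

Problem (P) is a restatement of (GBP). We write $V[\cdot]$ for the supremum of a problem, with $\sup\emptyset=-\infty$. The symbol $\|\cdot\|$ denotes the infinity norm, and $L>0$ is a Lipschitz constant of $f$ on $\Omega$ for this norm.

**Definition 1** *Problems (P) and $P(M)$ are **globally equivalent**, with threshold $M^\star$, if one of the following holds:*

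1. *both are infeasible, for all $M\ge0$;*
2. *both are unbounded, for all $M\ge0$;*
3. *they have the same finite value and the same set of global solutions, for all $M>M^\star$.*

The set $\Sigma$ is the union of the *branches*

$$\Sigma_\alpha=\{p\in\Omega:\ z_i=0\ (i\in\alpha),\ s_i=0\ (i\notin\alpha)\},\qquad \alpha\subseteq\{1,\dots,n\},$$

which are faces of $\Omega$. Hence the solution set in case 3 is nonempty when $f$ is linear or piecewise linear.

Let $K=\{h\ge0:Ah=0\}$ and $\langle p,p'\rangle=z^Ts'+s^Tz'$. Then $g(p+th)=g(p)+t\langle p,h\rangle+t^2g(h)$. Define

$$
\begin{aligned}
K_\Omega&=\{h\in K:\ g(h)=0,\ \langle p,h\rangle=0\text{ for some }p\in\Omega\},\\
K_\Sigma&=\{h\in K:\ g(h)=0,\ \langle p,h\rangle=0\text{ for some }p\in\Sigma\}.
\end{aligned}
$$

Thus $K_\Omega$ consists of the directions of rays of constant gap, and $K_\Sigma\subseteq K_\Omega$ of the directions of rays of zero gap. Each cone contains $0$ if the corresponding set is nonempty, and is empty otherwise. If $p\in\Omega$, $h\in K$ and $p+h\in\Sigma_\alpha$, then nonnegativity gives $p+th\in\Sigma_\alpha$ for all $t\ge0$. So $K_\Sigma$ is the union of the recession cones of the nonempty branches.

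Choose one generator for each extreme ray of $K$, and a number $\Delta\ge1$, so that

- the nonzero entries of the vertices of $\Omega$ lie in $[1/\Delta,\Delta]$;
- the nonzero entries of the generators lie in $[1,\Delta]$.

This is always possible. For integer data, Cramer's rule allows primitive integer generators and any $\Delta\ge1$ that bounds the absolute subdeterminants of $[A\ \beta]$. We set

$$\tau=d(d+1)\Delta^2.$$

**Proposition 2** *Each $p\in\Omega$ has at least one of the following properties:*

*(1) There is $\bar p\in\Sigma$ with $\|p-\bar p\|\le\tau\psi(p)$.*

*(2) There is $h\in K_\Omega$ such that $p-h\in\Omega$ and $\|p-h-v\|\le\tau\psi(p)$ for every vertex $v$ of $\Omega$.*

**Proof:** By Carathéodory's theorem,

$$p=\sum_v\lambda_vv+\sum_r\mu_rr,\qquad \lambda,\mu\ge0,\quad \sum_v\lambda_v=1,\tag{1.1}$$

with vertices $v$, generators $r$ and at most $d+1$ terms in all. Write $g=g(p)$ and $\rho=\sum_i\min\{z_i,s_i\}$. Then $\rho\le\sum_i\sqrt{z_is_i}\le\sqrt{ng}$.

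Suppose first that $\rho<1/\Delta$. Let $\alpha=\{i:z_i\le s_i\}$ and $\ell(p')=\sum_{i\in\alpha}z'_i+\sum_{i\notin\alpha}s'_i$, so that $\ell(p)=\rho$. A vertex or generator with $\ell>0$ has $\ell\ge1/\Delta$. The total weight of such terms in (1.1) is therefore at most $\Delta\rho<1$, and some vertex $v_0$ has $\ell(v_0)=0$. Replace each vertex with $\ell>0$ by $v_0$, and delete each generator with $\ell>0$. The resulting point $\bar p$ lies in $\Sigma_\alpha$, and $\|p-\bar p\|\le\Delta^2\rho\le\tau\sqrt g$.

Now suppose that $\rho\ge1/\Delta$. Choose $v_0$ with $\lambda_{v_0}\ge1/(d+1)$ and put

$$\theta=1+(d+1)\Delta g,\qquad h=\sum_{\mu_r>\theta}\mu_rr.\tag{1.2}$$

The positive entries of $h$ exceed $\theta$, and those of $\lambda_{v_0}v_0$ are at least $1/((d+1)\Delta)$. Both vectors are bounded above by $p$ componentwise.

If the entry $z_i$ of $h$ is positive, then in $p$ we have $z_i>\theta$, and so $s_i\le g/\theta<1/((d+1)\Delta)$. Hence the entry $s_i$ vanishes in both $h$ and $v_0$. The same holds with $z$ and $s$ exchanged. It follows that $g(h)=\langle v_0,h\rangle=0$, so $h\in K_\Omega$.

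Finally, $p-h\in\Omega$ has its entries in $[0,\Delta+d\theta\Delta]$. Since $1\le\Delta\rho$, every vertex $v$ satisfies

$$\|p-h-v\|\le(d+1)\Delta+\tau g\le(d+1)\Delta^2\rho+\tau g\le\tau\psi(p).\qquad\blacksquare$$

The first case is a form of Hoffman's bound [9] on a nonempty branch. The second controls the remaining points, whose natural branch may be empty, and takes the place of compactness.

### 2.2 GLOBAL EQUIVALENCE

We now show that the two cones decide global equivalence. Sufficient conditions come first.

**Proposition 3** *Let $V[P]$ be finite. Assume that $K_\Omega=K_\Sigma$, or that $f(p)=c^Tp$ with $c^Th\le0$ on $K_\Omega$. Then*

$$f(p)\le V[P]+L\tau\psi(p)\qquad\forall p\in\Omega,\tag{1.3}$$

*and case 3 of definition 1 holds with $M^\star=L\tau$.*

**Proof:** Inequality (1.3) is clear in case (1) of proposition 2. Let $h$ be as in case (2).

If $K_\Omega=K_\Sigma$, then $h$ is a recession direction of a nonempty branch. This branch contains a vertex $v$ of $\Omega$. The point $v+h$ lies in $\Sigma$, within distance $\tau\psi(p)$ of $p$, and (1.3) follows.

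Under the second assumption, take any vertex $v$ of $\Omega$ lying in $\Sigma$. Then $f(p)\le f(p-h)\le f(v)+L\tau\psi(p)$, which again gives (1.3).

Thus $F_M(p)\le V[P]-(M-L\tau)\psi(p)$ on $\Omega$, while $F_M=f$ on $\Sigma$. For $M>L\tau$ the values agree and every maximizer of $F_M$ lies in $\Sigma$. ■

**Proposition 4** *If $\Sigma\ne\emptyset$ and $K_\Omega\ne K_\Sigma$, there is a concave piecewise linear $f$ such that (P) has a solution and $P(M)$ is unbounded for all $M\ge0$.*

**Proof:** Take $h\in K_\Omega\setminus K_\Sigma$. It is nonzero, so we may assume $\mathbf 1^Th=1$. Since $K_\Sigma$ is closed, $\varepsilon=\operatorname{dist}(h,K_\Sigma)>0$. Define

$$f(p)=\mathbf 1^Tp-\varepsilon^{-1}\|p-(\mathbf 1^Tp)h\|.$$

By homogeneity, $f\le0$ on $K_\Sigma$. Every point of $\Sigma$ is within distance $\Delta$ of $K_\Sigma$, so $f$ is bounded above on $\Sigma$. Being piecewise linear, it attains its maximum there.

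On the other hand, $g$ is constant along some ray $p+th$ of $\Omega$, and $f(p+th)=f(p)+t$. ■

Every product $z_is_i$ and every minimum $\min\{z_i,s_i\}$ is constant along this ray. So no other finite penalty built from these quantities would avoid the failure. The two propositions lead to the following criterion.

**Theorem 5** *Let the first level have arbitrary linear coupling constraints.*

*(1) Problems (P) and $P(M)$ are globally equivalent for every Lipschitz $f$ if and only if $K_\Omega=K_\Sigma$.*

*(2) For $f(p)=c^Tp$, they are globally equivalent if and only if*

$$\sup\{c^Th:h\in K_\Omega\}=\sup\{c^Th:h\in K_\Sigma\}.\tag{1.4}$$

*This holds for every $c$ if and only if $K_\Omega\subseteq\operatorname{conv}K_\Sigma$.*

*In both parts one can take $M^\star=Ld(d+1)\Delta^2$.*

**Proof:** **(1)** Let the cones be equal. If (P) is infeasible, both cones are empty, and so is $\Omega$. If (P) is unbounded, so is every $P(M)$. Otherwise proposition 3 applies. If the cones differ, then either $\Sigma=\emptyset\ne\Omega$ or proposition 4 applies. In both situations the equivalence fails.

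**(2)** Each side of (1.4) is $-\infty$, $0$ or $+\infty$. By linear programming on the branches, the right side takes these values when (P) is infeasible, solvable or unbounded, respectively. If (1.4) holds, we conclude as in part (1). If it fails, the left side is the larger one. Then either $\Sigma=\emptyset\ne\Omega$, or (P) is solvable while $f$ tends to $+\infty$ along a ray of constant gap. The statement about every $c$ follows by separation, because $\operatorname{conv}K_\Sigma$ is empty or a polyhedral cone. ■

For integer data, Hadamard's inequality gives an admissible $\Delta$ in polynomial time. We next consider the penalty of [2], that is, the problem $P_0(M)$ of maximizing $f-Mg$ on $\Omega$.

**Corollary 6** *Assume that $K_\Omega=K_\Sigma$, or that $f$ is linear and (1.4) holds. Let $M^\star=L\tau$. If (P) is infeasible or unbounded, so is every $P_0(M)$. Otherwise*

$$0\le V[P_0(M)]-V[P]\le\frac{(M^\star)^2}{4(M-M^\star)}\qquad\forall M>M^\star.\tag{1.5}$$

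*For (LBP), possibly with coupling constraints on $(x,y)$, problems (P) and $P_0(M)$ have moreover the same value and global solutions for all $M>(1+\Delta)M^\star$.*

**Proof:** The first claim is proved as in theorem 5. By (1.3), $f-Mg\le V[P]+M^\star\sqrt g-(M-M^\star)g$. Maximizing over $g\ge0$ gives (1.5).

For (LBP), $\Omega$ is the product of a primal and a dual polyhedron, and $f-Mg$ is affine in each factor. Let $M_1=(1+\Delta)M^\star$. By (1.5), $f-M_1g$ is bounded above. Maximizing over one factor and then the other shows that its supremum is attained at a vertex of $\Omega$. At a vertex, $g=0$ or $g\ge\Delta^{-2}$, so $\sqrt g\le\Delta g$. Hence (1.3) yields $f-M_1g\le V[P]$ on $\Omega$. The claim for $M>M_1$ follows as in proposition 3. ■

The last step is the vertex argument of [2, proposition 2]. Together with theorem 5, it identifies (1.4) as the condition under which the theorem of [2] survives coupling constraints.

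**Remark:** The form of $\psi$ cannot be improved. Take $n=1$, $X=\{0\}$ and $f=z$. For $(N,q)=(1,0)$ the gap is $z^2$, and for $(N,q)=(0,1)$ it is $z$. In both cases $V[P]=0$. A nonnegative function of the gap that is exact for both must therefore dominate a positive multiple of $g+\sqrt g$. The first example also shows that the order $1/M$ in (1.5) is attained. The residuals $g+\sqrt g$ and $g+\rho$ come from the error bounds of Mangasarian and Shiau [17] and Mangasarian and Ren [16] for a single monotone problem.

### 2.3 ADMISSIBLE FOLLOWERS

In this subsection and the next there are no coupling constraints. We identify the matrices $N$ for which every leader satisfies the criterion of theorem 5(1).

For a partition $(I,J,U)$ of $\{1,\dots,n\}$, with empty parts allowed, consider the system

$$s=Nz+q,\qquad s_I=0,\quad z_J=0,\quad z_U\ge0,\quad s_U\ge0.\tag{1.6}$$

The variables $z_I$ and $s_J$ are free.

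**Definition 7** *The matrix $N$ is **hereditarily $Q_0$** if, for every partition and every $q$ such that (1.6) is consistent, some solution of (1.6) has $z_U^Ts_U=0$.*

The case $I=J=\emptyset$ defines the usual class $Q_0$ [4]. Recall that $N$ is *row sufficient* [5] if $\lambda_i(N^T\lambda)_i\le0$ for all $i$ implies that all these products vanish. Positive semidefinite matrices, symmetric or not, are row sufficient. A *$P_0$-matrix* is one with nonnegative principal minors.

**Proposition 8** *(1) Let $N$ be row sufficient. Every KKT point for the minimization of $z_U^Ts_U$ over (1.6) has value zero, and $N$ is hereditarily $Q_0$.*

*(2) A hereditarily $Q_0$ matrix that is also a $P_0$-matrix is row sufficient.*

**Proof:** **(1)** Let $\lambda$ be the multiplier of $Nz-s+q=0$ and put $\omega=N^T\lambda$. The KKT conditions are $\omega_I=0$, $\lambda_J=0$ and, for $i\in U$,

$$s_i+\omega_i\ge0,\quad z_i(s_i+\omega_i)=0,\qquad z_i-\lambda_i\ge0,\quad s_i(z_i-\lambda_i)=0.\tag{1.7}$$

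For $i\in U$ they give $\lambda_i\omega_i=\lambda_i(s_i+\omega_i)-\lambda_is_i\le-z_is_i$. For the other indices, $\lambda_i\omega_i=0$. Row sufficiency now forces $z_U^Ts_U=0$. If (1.6) is consistent, the minimum is attained by the Frank–Wolfe theorem [6], so a KKT point exists.

**(2)** Suppose that $N$ is not row sufficient. Then there are $\lambda$ and $\mu=-N^T\lambda$ such that all $\lambda_i\mu_i\ge0$ and $T=\{j:\lambda_j\mu_j>0\}$ is nonempty.

A principal pivot on a nonsingular block exchanges $z_i$ and $s_i$ for the indices of that block. It preserves the class $P_0$ [4]. It also preserves definition 7, since it only relabels the systems (1.6). The relation $\mu=-N^T\lambda$ means that $\mu^Tz+\lambda^Ts=0$ whenever $s=Nz$. It therefore persists if we exchange $\lambda_i$ and $\mu_i$ on the same indices. So we may assume that no pivot reduces the number of nonzero entries of $\lambda$.

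Let $S=\{i:\lambda_i\ne0=\mu_i\}$. For $i\in S$ we have $N_{ii}=0$, since otherwise a pivot on $\{i\}$ would reduce that number.

If $N_{ST}=0$, then $((N_{TT})^T+D)\lambda_T=0$ with $D=\operatorname{diag}(\mu_j/\lambda_j)_{j\in T}$. This is impossible, because a $P_0$-matrix plus a positive diagonal matrix has positive determinant. Hence $N_{ij}\ne0$ for some $i\in S$ and $j\in T$. Moreover $N_{ji}=0$, since otherwise a pivot on $\{i,j\}$ would reduce the number of nonzero entries.

Take $I=\{i\}$, $U=\{j\}$, $q_i=-N_{ij}$ and $q_j=1-N_{jj}$. System (1.6) is consistent and forces $z_j=s_j=1$, a contradiction. ■

The computation in (1) is that of Cottle, Pang and Venkateswaran [5]. The reduction to blocks of order two follows an idea of Cottle and Guu [3], and related descriptions of row sufficiency appear in [1]. The hereditary class is larger than the row sufficient one, as it contains every diagonal matrix.

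**Theorem 9** *In the absence of coupling constraints, the following are equivalent:*

*(1) $N$ is hereditarily $Q_0$.*

*(2) For every leader, (P) and $P(M)$ are globally equivalent with threshold $Ld(d+1)\Delta^2$.*

*(3) For every leader with $X=[0,\infty)$ and concave piecewise linear $f$, they are globally equivalent with some threshold.*

*If all principal minors of $N$ are nonzero, linear objectives suffice in (3). For a $P_0$-matrix, the three statements are equivalent to row sufficiency.*

**Proof:** Assume (1). Let $h=(x',z',s')\in K_\Omega$, with $\langle p,h\rangle=0$ at $p=(x,z,s)\in\Omega$. Let $I$ and $J$ be the supports of $z'$ and $s'$. They are disjoint, and $s_I=0$, $z_J=0$. So $(z,s)$ satisfies (1.6) with constant term $q+Qx$. Let $(\bar z,\bar s)$ be a solution of that system with $\bar z_U^T\bar s_U=0$.

The point $\bar p=(x,\bar z,\bar s)+th$ satisfies the equations of $\Omega$. It is nonnegative for large $t$, because $h$ is positive in all the free coordinates of (1.6). Also $g(\bar p)=\langle\bar p,h\rangle=0$. Hence $h\in K_\Sigma$, and (2) follows from theorem 5.

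Clearly (2) implies (3). Suppose now that (1) fails for some $(I,J,U)$ and $q$, and let $(z,s)$ satisfy (1.6). Writing $\mathbf 1_I$ for the indicator vector of $I$, take

$$X=[0,\infty),\qquad Q=\mathbf 1_J-N\mathbf 1_I,\qquad h=(1,\mathbf 1_I,\mathbf 1_J)\in K.$$

For large $t$ the points $(0,z,s)+th$ lie in $\Omega$ and have constant gap, so $h\in K_\Omega$. If some $\bar p=(\bar x,\bar z,\bar s)\in\Sigma$ had $\langle\bar p,h\rangle=0$, then $(\bar z-\bar x\mathbf 1_I,\ \bar s-\bar x\mathbf 1_J)$ would be a complementary solution of (1.6). Thus $h\notin K_\Sigma$. Either $\Sigma=\emptyset\ne\Omega$ or proposition 4 applies, so (3) fails.

Suppose in addition that all principal minors are nonzero. Let $k=(x',z',s')\in K_\Sigma$ satisfy $\langle k,h\rangle=0$, and put $\zeta=z'-x'\mathbf 1_I$. Then $N\zeta=s'-x'\mathbf 1_J$, and $\zeta_i(N\zeta)_i=0$ for all $i$. A nonzero $\zeta$ would make the principal submatrix on its support singular. So $\zeta=0$ and $k=x'h$, which forces $k=0$.

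Therefore $\langle k,h\rangle>0$ for all nonzero $k\in K_\Sigma$, whereas $\langle h,h\rangle=0$. It follows that $h\notin\operatorname{conv}K_\Sigma$, and theorem 5(2) provides a linear objective for which the equivalence fails. The last assertion is proposition 8. ■

Membership in $Q_0$ alone is not enough. The matrix $N=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$ is in $Q_0$, since consistency implies $q\ge0$. For $X=\{0\}$, $q=(1,1)$ and $f=z_1$, problem (P) forces $z=0$. Yet the points $z=(t,1)$ have gap 1, so every $P(M)$ is unbounded.

We close by returning to (QBP). Its follower's KKT conditions have the form required in (GBP), with multipliers $u$ and

$$z=\begin{pmatrix}y\\u\end{pmatrix},\quad N=\begin{pmatrix}H&A_2^T\\-A_2&0\end{pmatrix},\quad Q=-\begin{pmatrix}C\\A_1\end{pmatrix},\quad q=\begin{pmatrix}-b\\a\end{pmatrix}.$$

These conditions are necessary and sufficient for optimality, and $N$ is positive semidefinite. Proposition 8 and theorem 9 therefore give:

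**Theorem 10** *Consider (QBP) with $X$ polyhedral, $f$ Lipschitz and no coupling constraints. Problems (QBP) and $P(M)$ are both infeasible for all $M\ge0$, or both unbounded for all $M\ge0$, or have the same finite value for all $M>Ld(d+1)\Delta^2$. In the last case, for each such $M$, a pair $(x,y)$ is a global solution of (QBP) if and only if it extends to a global solution of $P(M)$.*

For (LBP), corollary 6 removes the square root, and we recover theorems 5 and 6 of [2].

### 2.4 LOCAL SOLUTIONS

For row sufficient followers we prove more: outside $\Sigma$ the penalty can be decreased at a uniform rate on the whole of $\Omega$. We use the following standard form of the theorems of Hoffman and Farkas [9, 20].

**Lemma 11** *For each system $E\nu\le e$ there is $\Gamma\ge1$ with the following property. Let $\sigma(\nu)=\|(E\nu-e)_+\|_1$. If the system is inconsistent, then $\sigma(\nu)\ge1/\Gamma$ for all $\nu$. Otherwise every $\nu$ is within distance $\Gamma\sigma(\nu)$ of a solution. For integer data, any $\Gamma\ge1$ bounding the absolute subdeterminants of $E$ will do.*

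**Proof:** Only the explicit constant needs comment. In the inconsistent case there is $\lambda\ge0$ with $E^T\lambda=0$ and $e^T\lambda<0$. It can be chosen on an extreme ray, hence integer with entries at most $\Gamma$. Then $1\le\lambda^T(E\nu-e)\le\Gamma\sigma(\nu)$.

In the consistent case, the distance equals $\max\{\lambda^T(E\nu-e):\lambda\ge0,\ \|E^T\lambda\|_1\le1\}$ by duality. Keeping $E^T\lambda$ fixed, we may choose a maximizer supported on linearly independent rows. Cramer's rule gives $\|\lambda\|\le\Gamma$. ■

Write $g(p)=\frac12p^TGp$, where $G$ is a symmetric 0–1 matrix. For $\gamma\subseteq\{1,\dots,d\}$ consider the following system in $(p,\lambda)$:

$$p\in\Omega,\qquad p_\gamma=0,\qquad (Gp-A^T\lambda)_j\ge0\ \ (j\in\gamma),\qquad (Gp-A^T\lambda)_j=0\ \ (j\notin\gamma).\tag{1.8}$$

Let $\Gamma$ be a constant of lemma 11 common to these finitely many systems. If $A$ and $\beta$ are integer, we may take any $\Gamma\ge1$ that bounds the absolute subdeterminants of

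$$\begin{pmatrix}A&0\\G&-A^T\end{pmatrix}.$$

This choice does not depend on $\beta$.

**Lemma 12** *Let $N$ be row sufficient. At each $p\in\Omega\setminus\Sigma$ there is a feasible direction $k$ of $\Omega$ with $\|k\|\le1$ and $\nabla\psi(p)^Tk<-1/(2\Gamma)$.*

**Proof:** Let $\gamma=\{j:p_j=0\}$, and let $k$ attain

$$\sigma=\max\{-(Gp)^Tk:\ Ak=0,\ k_\gamma\ge0,\ \|k\|\le1\}.$$

By linear programming duality, there is $\lambda$ such that the total violation of (1.8) at $(p,\lambda)$ equals $\sigma$. If (1.8) is inconsistent, then $\sigma\ge1/\Gamma$.

Otherwise (1.8) has a solution $(\bar p,\bar\lambda)$ with $\|p-\bar p\|\le\Gamma\sigma$. The point $\bar p$ is a KKT point for the minimization of $g$ on $\Omega$, and it remains one when $x$ is fixed at $\bar x$. Proposition 8(1), with $I=J=\emptyset$, gives $g(\bar p)=0$. Since $A(p-\bar p)=0$ and $(p-\bar p)_\gamma=0$,

$$g(p)=\tfrac12(p-\bar p)^T(Gp+G\bar p)=\tfrac12(p-\bar p)^T(Gp-A^T\lambda)\le\tfrac12\Gamma\sigma^2.$$

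In either case,

$$-\nabla\psi(p)^Tk=\sigma\Big(1+\frac1{2\sqrt{g(p)}}\Big)\ge\min\Big\{\frac1\Gamma,\frac1{\sqrt{2\Gamma}}\Big\}>\frac1{2\Gamma}.\qquad\blacksquare$$

The comparison with a nearby KKT point is the technique of Luo and Tseng [14]. The use of a uniform descent rate to exclude infeasible local solutions appears in Scholtes and Stöhr [19]. Below, an *ascent direction* is a feasible direction along which the lower directional derivative of $F_M$ is positive.

**Theorem 13** *Let $N$ be row sufficient, with no coupling constraints. For every leader, (P) and $P(M)$ are globally equivalent with threshold $2L\Gamma$. Moreover, for $M>2L\Gamma$:*

*(1) $F_M$ has an ascent direction at every point of $\Omega\setminus\Sigma$;*

*(2) (P) and $P(M)$ have the same local solutions.*

*If $N$ is not row sufficient, there is a leader for which (1) fails for every $M\ge0$.*

**Proof:** Part (1) follows from lemma 12 and the Lipschitz bound on $f$.

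Given $p\in\Omega$, let $\hat p$ minimize the continuous coercive function $p'\mapsto\psi(p')+\|p'-p\|/(2\Gamma)$ on $\Omega$. Lemma 12 forces $\hat p\in\Sigma$. Comparison with $p'=p$ gives

$$\|p-\hat p\|\le2\Gamma\psi(p),\qquad F_M(p)\le f(\hat p)-(M-2L\Gamma)\psi(p).\tag{1.9}$$

In particular $\Sigma\ne\emptyset$ whenever $\Omega\ne\emptyset$, and global equivalence follows as in proposition 3.

By (1), a local solution of $P(M)$ lies in $\Sigma$, so it is a local solution of (P). Conversely, let $\bar p$ be a local solution of (P). As $p\to\bar p$ in $\Omega$, we have $\psi(p)\to0$ and hence $\hat p\to\bar p$. So (1.9) gives $F_M(p)\le f(\hat p)\le f(\bar p)$ near $\bar p$.

For the last claim we use the construction of [5]. If $N$ is not row sufficient, there are $\lambda$ and $\omega=N^T\lambda$ with all $\lambda_i\omega_i\le0$ and, after a change of sign, $\lambda_j>0>\omega_j$ for some $j$. Take $z=\lambda_+$, $s=(-\omega)_+$, $q=s-Nz$, $X=\{0\}$ and $f=0$. Then (1.7) holds for all $i$ and $z^Ts>0$. This point has no ascent direction for any $M\ge0$. ■

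Luo, Pang, Ralph and Wu [13] asked for a simple condition under which the two sets of local solutions coincide; see the account in [11]. Theorem 13 supplies one for affine followers. It allows multiple replies, unbounded regions and follower's constraints that depend on $x$. As in [2], the local statement concerns (P). A local solution of (P) need not project to a local solution of (QBP).

**Remark:** Let the data be integer. Suppose that the leader also chooses $\xi$ from an arbitrary set of integer vectors, which changes $\beta$ to $\beta+B\xi$ with $B$ integer. Suppose that the objective is $L$-Lipschitz in $p$ for each $\xi$. Then (1.9) holds for each $\xi$ with the same $\Gamma$. So the global equivalence in theorem 13 extends to these mixed-integer leaders with the same threshold.

## 3. ALGORITHMS

### 3.1 RECOVERY ALGORITHM

A method applied to $P(M)$ may stop at a point outside $\Sigma$. The following procedure converts such a point into a feasible one without loss of penalized value. We assume integer data, $f(p)=c^Tp$, a positive semidefinite $N$ and no coupling constraints. The number $\Delta$ is an integer bound given by Hadamard's inequality.

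**Algorithm 1 (Recovery Algorithm)**

0. Given a rational $p\in\Omega$, compute a representation (1.1).
1. If $\sum_i\min\{z_i,s_i\}<1/\Delta$, set $\alpha=\{i:z_i\le s_i\}$ and go to step 3.
2. Compute $v_0=(x^0,z^0,s^0)$ and $h=(x',z',s')$ as in (1.2). Let $I$ and $J$ be the supports of $z'$ and $s'$. Minimize $z_U^Ts_U$ over (1.6) with constant term $q+Qx^0$, obtaining $(\bar z,\bar s)$. Set $\alpha=J\cup\{i\in U:\bar z_i=0\}$.
3. Maximize $f$ on $\Sigma_\alpha$. If this linear program is unbounded, report that (P) is unbounded. Otherwise return a solution $\bar p$.

**Proposition 14** *Algorithm 1 runs in polynomial time. It correctly reports unboundedness, or returns $\bar p\in\Sigma$ with $f(\bar p)\ge F_M(p)$ for all $M\ge L\tau$.*

**Proof:** Step 0 is the algorithmic form of Carathéodory's theorem, and step 3 is a linear program. Both take polynomial time [20]. On the system of step 2, the objective equals the convex quadratic function $z^T(Nz+q+Qx^0)$. It can be minimized in polynomial time [12], and its minimum is zero by proposition 8.

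It remains to show that $\Sigma_\alpha$ contains a point within distance $\tau\psi(p)$ of $p$. If $\alpha$ comes from step 1, this was shown in the proof of proposition 2. Otherwise $(x^0,\bar z,\bar s)+th\in\Sigma_\alpha$ for all large $t$. So $\Sigma_\alpha$ has a vertex $v$ and contains $v+h$, which is the required point by proposition 2(2). ■

In particular, when $V[P]$ is finite and $M>L\tau$, any rational $\varepsilon$-global solution of $P(M)$ yields an $\varepsilon$-global solution of (P) in polynomial time.

### 3.2 COMPUTATIONAL COMPLEXITY

Without coupling constraints, a linear follower always satisfies the criterion of theorem 5. With them, testing the criterion is hard for the second level of the polynomial hierarchy.

**Proposition 15** *For (LBP) with coupling constraints and integer data, it is $\Pi_2^p$-hard to decide whether global equivalence holds for every linear objective. The same is true for Lipschitz objectives.*

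**Proof:** Let $\varphi(\xi,\eta)$ be a 3-CNF formula in $k+m$ variables. Deciding whether $\forall\xi\,\exists\eta\ \varphi(\xi,\eta)$ is $\Pi_2^p$-complete [21].

The leader chooses $\xi\in[0,1]^k$, $\eta\in[0,1]^m$, $\delta\in[0,1]$, $t\ge0$ and $r\in[0,t]^k$. For each clause we require that $\delta$ plus the sum of its literals be at least 1. Let $(a_j,b_j)$ run through the following pairs of nonnegative affine functions, in this order:

$$(\xi_i+r_i,\ 1-\xi_i+t-r_i)\ \ (i\le k),\qquad(\eta_i,\ 1-\eta_i)\ \ (i\le m),\qquad(\delta,1).$$

The follower minimizes $\sum_jy_j$ subject to $y_j\ge a_j-b_j$ and $y_j\ge0$. The coupling constraints are $y_j=a_j$. The dual variables range over $0\le u_j\le1$, and

$$g=\sum_j\big(u_jb_j+(1-u_j)a_j\big).$$

After scaling, a nonzero $h\in K$ has $t$-component 1 and is determined by its $r$-component $\sigma\in[0,1]^k$. Call it $h_\sigma$. Its dual components vanish, so $g(h_\sigma)=0$, and

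$$\langle p,h_\sigma\rangle=\sum_{i\le k}\big(u_i(1-\sigma_i)+(1-u_i)\sigma_i\big).$$

This is zero exactly when $\sigma$ is binary and $u_i=\sigma_i$ for $i\le k$. Taking $\delta=1$, we see that $K_\Omega$ consists of the nonnegative multiples of $h_\sigma$ with $\sigma\in\{0,1\}^k$.

A point with $g=0$ and $u_i=\sigma_i$ for $i\le k$ has $\xi=\sigma$, binary $\eta$ and $\delta=0$, so $\varphi(\sigma,\eta)$ is true. Conversely, a satisfying $\eta$ gives such a point with $t=0$. Thus $h_\sigma\in K_\Sigma$ if and only if $\exists\eta\ \varphi(\sigma,\eta)$.

For binary $\sigma$, the vector $h_\sigma$ spans an extreme ray of $K$. It therefore lies in $\operatorname{conv}K_\Sigma$ only if it lies in $K_\Sigma$. Hence each of the conditions $K_\Omega=K_\Sigma$ and $K_\Omega\subseteq\operatorname{conv}K_\Sigma$ is equivalent to $\forall\xi\,\exists\eta\ \varphi(\xi,\eta)$. Theorem 5 completes the proof. ■

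## References

[1] I. Adler, R. Cottle, and S. Verma. New characterizations of row sufficient matrices. *Linear Algebra Appl.*, 430:2950–2960, 2009.

[2] M. Campêlo and S. Scheimberg. Theoretical and computational results for a linear bilevel problem. In *Advances in Convex Analysis and Global Optimization*, 269–281. Kluwer, 2001.

[3] R. Cottle and S.-M. Guu. Two characterizations of sufficient matrices. *Linear Algebra Appl.*, 170:65–74, 1992.

[4] R. Cottle, J.-S. Pang, and R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[5] R. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 114/115:231–249, 1989.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[7] P. Hansen, B. Jaumard, and G. Savard. New branch-and-bound rules for linear bilevel programming. *SIAM J. Sci. Stat. Comput.*, 13:1194–1217, 1992.

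[8] D. Henke, H. Lefebvre, M. Schmidt, and J. Thürauf. On coupling constraints in linear bilevel optimization. arXiv:2402.12191, 2024.

[9] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[10] Y. Hu and X. Liu. The exactness of the $\ell_1$ penalty function for a class of mathematical programs with generalized complementarity constraints. arXiv:2206.04844, 2022.

[11] E. M. Kalmoun. On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369, 2026.

[12] M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[13] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu. Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints. *Math. Programming*, 75:19–76, 1996.

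[14] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, 2:43–54, 1992.

[15] O. Mangasarian and J.-S. Pang. Exact penalty functions for mathematical programs with linear complementarity constraints. *Optimization*, 42:1–8, 1997.

[16] O. Mangasarian and J. Ren. New improved error bounds for the linear complementarity problem. *Math. Programming*, 66:241–255, 1994.

[17] O. Mangasarian and T.-H. Shiau. Error bounds for monotone linear complementarity problems. *Math. Programming*, 36:81–89, 1986.

[18] P. Mehlitz, L. Minchenko, and A. Zemkoho. A note on partial calmness for bilevel optimization problems with linearly structured lower level. arXiv:2003.06138, 2020.

[19] S. Scholtes and M. Stöhr. Exact penalization of mathematical programs with equilibrium constraints. *SIAM J. Control Optim.*, 37:617–652, 1999.

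[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoret. Comput. Sci.*, 3:23–33, 1976.

[22] J. Ye, D. Zhu, and Q. Zhu. Exact penalization and necessary optimality conditions for generalized bilevel programming problems. *SIAM J. Optim.*, 7:481–507, 1997.
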